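\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{\textbf{A}\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Aone}{\textup{\textbf{A}\ref{ass}}}

\title{A Short Proof of Quantitative Propagation of Chaos\\
for SGD in Wide Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Bortoli, Durmus, Fontaine and \c{S}im\c{s}ekli proved quantitative
propagation of chaos for a diffusion model of Stochastic Gradient Descent
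(SGD) in two-layer networks. Their limit is an ordinary differential equation
or a McKean--Vlasov diffusion, according to how the stepsize scales with the
width. We give a short, self-contained proof in both regimes. One algebraic
identity shows that the square root of the noise covariance is Lipschitz. One
stability inequality then constructs the particle system, constructs its
limit, and bounds the distance between them. The proof needs one derivative
fewer and weaker moments than the original, and its constants are explicit
and involve no factor depending on the dimension.
\end{abstract}

\section{Introduction}

The neurons of a two-layer network interact during training only through the
output of the network, which is an average over all of them. When the width
$N$ is large, one therefore expects them to behave like independent copies of
one nonlinear process. This is propagation of chaos in the sense of
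\cite{mckean,sznitman}, and it underlies the mean-field theory of training
developed in \cite{chizat,mei,rotskoff,sirignano}. In those works the sampling
noise of SGD does not survive in the limit. De Bortoli, Durmus, Fontaine and
\c{S}im\c{s}ekli \cite{ddfs} studied a diffusion model of SGD whose stepsize
carries a factor $N^\beta$. They showed that the noise disappears for
$\beta<1$ and persists for $\beta=1$, and they obtained a pathwise rate in
each case.

The main obstacle is the diffusion coefficient. It is the square root of a
covariance matrix $\Sigma(w,\mu)$ that may be singular, and the matrix square
root is not Lipschitz near singular matrices. The proof in \cite{ddfs}
differentiates $\Sigma$ twice along segments in the weight $w$ and the measure
$\mu$, dominates the resulting terms, and adapts a theorem of Stroock and
Varadhan \cite[Theorem 5.2.3]{sv}. Three separate arguments follow:
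well-posedness and moment bounds for the particles, a fixed point on curves in
Wasserstein space for the limit, and a coupling estimate.

We shorten both halves of this proof. First, $\Sigma$ need not be
differentiated at all. It is the covariance of the gradient at a random data
point, and in suitable bases each entry of an increment of $\Sigma^{1/2}$ is a
convex combination of two Fourier coefficients of the increment of the centered
gradient. Bessel's inequality gives the Lipschitz bound. This is an instance of
the Araki--Yamagami inequality \cite{ay}, which we prove in a few lines.
Second, the three probabilistic arguments reduce to one inequality for the
Picard map. Beyond elementary Hilbert space facts, we use only Banach's fixed
point theorem, It\^o's isometry, Doob's $L^2$ inequality and Gr\"onwall's
lemma.

\section{Two-Layer Networks and the Particle System}
\label{sec:setting}

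Let $\pi$ be a probability measure on a product $\mathsf X\times\mathsf Y$ of
measurable spaces of inputs and labels. A neuron with weight $w\in\R^p$
returns $F(w,x)\in\R$ on input $x$. Writing $\mu[f]=\int f\,\dd\mu$, a network
whose weights have distribution $\mu$ returns $\mu[F(\cdot,x)]$. It is trained
with a loss $\ell:\R\times\mathsf Y\to\R_+$ and a penalty $V:\R^p\to\R$. The
functions $F$, $\ell$ and $V$ are measurable, differentiable in their first
argument, and subject to the following assumption.

\begin{assumption}\label{ass}
For some $K\ge0$ and some measurable $\Phi:\mathsf X\to[1,\infty)$ and
$\Psi:\mathsf Y\to[1,\infty)$, and for all $w,x,y$:
\begin{itemize}
\item[\textup{(a)}] $|\partial_1\ell(0,y)|\le\Psi(y)$, and
  $\partial_1\ell(\cdot,y)$ is $\Psi(y)$-Lipschitz;
\item[\textup{(b)}] $|F(w,x)|\le\Phi(x)$, $|\nabla_wF(w,x)|\le\Phi(x)$, and
  $\nabla_wF(\cdot,x)$ is $\Phi(x)$-Lipschitz;
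\item[\textup{(c)}] $\nabla V$ is $K$-Lipschitz;
\item[\textup{(d)}] $\Lambda=\pi[\Psi^2\Phi^4]^{1/2}$ is finite.
\end{itemize}
\end{assumption}

We set $L=K+3\Lambda$. Assumption A1 of \cite{ddfs} implies ours. Its bounds
on second derivatives give the Lipschitz conditions, and its moment condition
$\pi[\Phi^{10}+\Psi^4]<\infty$ gives (d), because
$2\Psi^2\Phi^4\le\Psi^4+\Phi^{10}$. Its bounds on third derivatives will not
be used.

For $w\in\R^p$ and a probability measure $\mu$ on $\R^p$, we regard the
gradient at one data point as a function of that point,
\[
g(w,\mu):(x,y)\longmapsto
\partial_1\ell\big(\mu[F(\cdot,x)],y\big)\,\nabla_wF(w,x).
\]
The drift, the noise, its covariance and the diffusion coefficient are the
following functions of $(w,\mu)$:
\[
h=-\pi[g]-\nabla V,\qquad \xi=\pi[g]-g,\qquad
\Sigma=\pi[\xi\xi^\top],\qquad S=\Sigma^{1/2}.
\]
Square roots of matrices are always symmetric and positive semidefinite.

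We work with a filtration $(\mathcal F_t)_{t\ge0}$ satisfying the usual
conditions. The initial weights $(\W_0^k)_{k\ge1}$ are
$\mathcal F_0$-measurable and i.i.d., and their law $\mu_0$ has a finite second
moment. The processes $(\B^k)_{k\ge1}$ are $p$-dimensional
$(\mathcal F_t)$-Brownian motions, and $\mathcal F_0,\B^1,\B^2,\dots$ are
independent. Write $\nu(w^{1:N})=N^{-1}\sum_{k=1}^N\delta_{w^k}$. Given
$\alpha\in[0,1)$ and a noise level $\sigma\ge0$, the particle system is
\begin{equation}\label{eq:particles}
\dd\W_t^{k,N}=(t+1)^{-\alpha}\Big\{h(\W_t^{k,N},\nu_t^N)\,\dd t
+\sigma S(\W_t^{k,N},\nu_t^N)\,\dd\B_t^k\Big\},
\qquad \nu_t^N=\nu(\W_t^{1:N,N}),
\end{equation}
with $\W_0^{k,N}=\W_0^k$ for $1\le k\le N$. The model of SGD in \cite{ddfs},
with stepsize parameters $\gamma>0$, $\beta\in[0,1]$ and batch size $M\ge1$,
is the case
\begin{equation}\label{eq:sigma}
\sigma^2=\gamma^{1/(1-\alpha)}\,N^{-(1-\beta)/(1-\alpha)}\,M^{-1}.
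\end{equation}
As in \cite{ddfs}, the results concern this diffusion and not the discrete
algorithm.

\section{Mean-Field Limits and Propagation of Chaos}
\label{sec:results}

We compare the $k$-th particle with the solution of the mean-field equation
that has the same initial weight $\W_0^k$, the same Brownian motion, and a
noise level $\sigma_\star\ge0$:
\begin{equation}\label{eq:limit}
\dd\W_t^{k,\star}=(t+1)^{-\alpha}\Big\{h(\W_t^{k,\star},\lambda_t^\star)\,\dd t
+\sigma_\star S(\W_t^{k,\star},\lambda_t^\star)\,\dd\B_t^k\Big\},
\qquad \lambda_t^\star=\Law(\W_t^{k,\star}).
\end{equation}
Proposition~\ref{prop:exist} shows that \eqref{eq:particles} and
\eqref{eq:limit} have unique strong solutions on $\R_+$. For $\beta<1$ the
noise level \eqref{eq:sigma} tends to zero, and the limit is an ordinary
differential equation with a random initial condition.

\begin{theorem}\label{thm:ode}
Assume \Aone. Let $\alpha,\beta\in[0,1)$, let $\sigma$ be given by
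\eqref{eq:sigma}, and let $\sigma_\star=0$. For all $T\ge0$, $M\ge1$ and
$N\ge m\ge1$,
\[
\E\Big[\sup_{t\le T}|\W_t^{1:m,N}-\W_t^{1:m,\star}|^2\Big]
\le m\,e^{256L^2T}
\Big\{\gamma^{1/(1-\alpha)}N^{-(1-\beta)/(1-\alpha)}M^{-1}+N^{-1}\Big\}.
\]
\end{theorem}

For $\beta=1$ the noise level does not depend on $N$, and the limit keeps it.

\begin{theorem}\label{thm:sde}
Assume \Aone. Let $\alpha\in[0,1)$, $\beta=1$ and
$\sigma^2=\sigma_\star^2=\gamma^{1/(1-\alpha)}/M$. For all $T\ge0$, $M\ge1$
and $N\ge m\ge1$,
\[
\E\Big[\sup_{t\le T}|\W_t^{1:m,N}-\W_t^{1:m,\star}|^2\Big]
\le m\exp\Big[256L^2\big(1+\gamma^{1/(1-\alpha)}/M\big)T\Big]\,N^{-1}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. Appendix~\ref{app:sgld}
extends them to the Langevin variant considered in \cite{ddfs}.

These are Theorems 1 and 2 of \cite{ddfs} with explicit constants. Indeed, if
$\Gamma\ge\max(1,\gamma^{1/(1-\alpha)})$, the two right-hand sides are at most
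\begin{equation}\label{eq:original}
C_{m,T}\big\{N^{-(1-\beta)/(1-\alpha)}M^{-1}+N^{-1}\big\}
\qquad\text{and}\qquad C_{m,T}N^{-1},
\end{equation}
with $C_{m,T}=m\Gamma e^{256L^2(1+\Gamma)T}$. For $\gamma\le1$ we can take
$\Gamma=1$, and one constant serves for all $\alpha,\beta,M,N$. For $\gamma>1$
one constant serves for all $\beta,M,N$ and all $\alpha\le\alpha_0$, where
$\alpha_0<1$ is arbitrary. The wording in \cite{ddfs} asks for uniformity over
all $\alpha\in[0,1)$ in this case too, but Section~\ref{sec:example} shows
that this is false. We also note that independence of the initial weights is
left implicit in \cite[Theorem 2]{ddfs} and is assumed in its proof.

\paragraph{Relation to earlier proofs.}
The only earlier proof of these theorems that we know is the one in
\cite{ddfs}. We keep from it the synchronous coupling of McKean and Sznitman
\cite{mckean,sznitman}, and the idea of comparing two measures through a
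weighted $L^2(\pi)$ distance between network outputs. Coupling theorems for
Lipschitz coefficients leave the regularity of $S$ to be checked. In work on
SGD, this regularity has been secured by assuming a bound on the second
derivatives of $\Sigma$ \cite{ll}, or avoided by driving the equation with a
cylindrical noise on $L^2(\pi)$ \cite{gkk}. The second device changes the
coupling, so it does not give the pathwise comparison of \eqref{eq:particles}
with \eqref{eq:limit}.

Neither of our tools is new. Lemma~\ref{lem:ay} is due to Araki and Yamagami
\cite{ay}; see also Kittaneh \cite{kittaneh}. Our proof of it uses the standard
device of computing in two eigenbases, and can be read as a finite-difference
form of the calculation in \cite{sv}. The closest use of the inequality that we
know is by Vaes \cite[Lemma 2]{vaes}, who applies its covariance form to the
empirical covariance of the particles in the ensemble Langevin sampler. Here it
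is applied on the data space. The principle that one contraction yields both
well-posedness and the mean-field limit goes back to Tanaka \cite{tanaka}, and
is developed for additive noise in \cite{cdfm}. Exponentially weighted norms
are due to Bielecki \cite{bielecki}. Our contribution is to show that these
tools replace the second-order analysis and the separate probabilistic
arguments of \cite{ddfs}.

\section{An Explicit Example}
\label{sec:example}

We show that for $\gamma>1$ the constant in \eqref{eq:original} must depend on
$\alpha$. Take $p=1$, $F(w,x)=\sin(w+x)$, $\ell(u,y)=u^2/2$ and $V=0$. Let both
the input $x$ and the initial weight be uniform on $[0,2\pi]$. The assumptions
of \cite{ddfs} hold with $\Phi=4$ and $\Psi=1$.

Since $\mu_0[F(\cdot,x)]=0$ for every $x$, we have $g(\cdot,\mu_0)=0$. Hence
the solution of \eqref{eq:limit} is constant in time, in both regimes. Now let
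$N=m=M=T=1$. The function $g(w,\delta_w)=\frac12\sin(2w+2x)$ has mean $0$ and
variance $1/8$ under $\pi$, whatever $w$ is. Therefore, for every
$\beta\in[0,1]$,
\[
\E\big[|\W_1^{1,1}-\W_1^{1,\star}|^2\big]
=\frac{\gamma^{1/(1-\alpha)}}8\int_0^1(s+1)^{-2\alpha}\,\dd s
\ge\frac{\gamma^{1/(1-\alpha)}}{16}.
\]
For $\gamma>1$ this tends to infinity as $\alpha\to1$, whereas both
expressions in \eqref{eq:original} are at most $2C_{1,1}$.

\section{Conclusion}

The two regimes of \cite{ddfs} follow from the boundedness and Lipschitz
continuity of the single map $(w,\mu)\mapsto g(w,\mu)\in L^2(\pi)$. These
properties pass to the drift by averaging and to the diffusion coefficient by
Bessel's inequality. The particle system and its limit are then fixed points of
two nearby contractions. Their squared distance is controlled by the variance
of an average of $N$ independent terms and by $(\sigma-\sigma_\star)^2$.

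\appendix

\section{Preliminaries}

Assumption \Aone{} is in force from now on. We write $|\cdot|$ for the
Euclidean norm of a vector and the Frobenius norm of a matrix. The norms of
$L^2(\pi)$ and $L^2(\mathbb P)$ are $\|\cdot\|_\pi$ and $\|\cdot\|_2$.

We compare probability measures on $\R^p$ with the pseudometric
\[
d(\mu,\mu')=\frac1\Lambda\left(\int\Psi^2(y)\Phi^2(x)\,
\big|\mu[F(\cdot,x)]-\mu'[F(\cdot,x)]\big|^2\,\dd\pi(x,y)\right)^{1/2}.
\]
Since $F(\cdot,x)$ is $\Phi(x)$-Lipschitz, we have for random vectors $U,U'$
and for $u^{1:N},v^{1:N}\in(\R^p)^N$
\begin{equation}\label{eq:dlip}
d\big(\Law(U),\Law(U')\big)\le\E|U-U'|,\qquad
d\big(\nu(u^{1:N}),\nu(v^{1:N})\big)\le\frac1N\sum_{k=1}^N|u^k-v^k|.
\end{equation}
If $U^1,\dots,U^N$ are i.i.d.\ with law $\mu$, then $\nu(U^{1:N})[F(\cdot,x)]$
has mean $\mu[F(\cdot,x)]$ and variance at most $\Phi^2(x)/N$. By Fubini's
theorem,
\begin{equation}\label{eq:lln}
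\big\|d\big(\nu(U^{1:N}),\mu\big)\big\|_2\le N^{-1/2}.
\end{equation}

\section{Regularity of the coefficients}

\begin{lemma}[Araki--Yamagami]\label{lem:ay}
Let $\xi,\xi'\in L^2(\pi;\R^p)$ be arbitrary, and set
$S=\pi[\xi\xi^\top]^{1/2}$ and $S'=\pi[\xi'\xi'^\top]^{1/2}$. Then
$|S-S'|\le\sqrt2\,\|\xi-\xi'\|_\pi$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis $(e_i)$ of $\R^p$ with $Se_i=r_ie_i$, $r_i\ge0$.
The functions $\langle e_i,\xi\rangle$ are orthogonal in $L^2(\pi)$ and have
norms $r_i$. Thus $\langle e_i,\xi\rangle=r_ia_i$, where $a_i=0$ if $r_i=0$ and
the other $a_i$ are orthonormal. Define $e_j',r_j',a_j'$ in the same way from
$\xi'$, and put
\[
D=\xi-\xi',\qquad
q_{ij}=\langle e_i,(S-S')e_j'\rangle=(r_i-r_j')\langle e_i,e_j'\rangle.
\]
Since $S^2-S'^2=\pi[\xi D^\top+D\xi'^\top]$, we have
\[
(r_i+r_j')\,q_{ij}=\langle e_i,(S^2-S'^2)e_j'\rangle
=r_i\,\pi\big[a_i\langle e_j',D\rangle\big]
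+r_j'\,\pi\big[a_j'\langle e_i,D\rangle\big].
\]
So $q_{ij}$ is a convex combination of the two integrals on the right, unless
$r_i=r_j'=0$, in which case $q_{ij}=0$. Bessel's inequality for $(a_i)$ and for
$(a_j')$ now gives
\[
|S-S'|^2=\sum_{i,j}q_{ij}^2
\le\sum_{i,j}\pi\big[a_i\langle e_j',D\rangle\big]^2
+\sum_{i,j}\pi\big[a_j'\langle e_i,D\rangle\big]^2
\le2\|D\|_\pi^2.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:reg}
For all $(w,\mu)$ and $(w',\mu')$, setting $\rho=|w-w'|+d(\mu,\mu')$,
\begin{align}
|h(w,\mu)-h(w',\mu')|&\le L\rho, & |S(w,\mu)-S(w',\mu')|&\le L\rho,
\label{eq:lip}\\
|h(w,\mu)|&\le L+|\nabla V(0)|+K|w|, & |S(w,\mu)|&\le L.
\label{eq:growth}
\end{align}
\end{proposition}

\begin{proof}
A prime denotes evaluation at $(w',\mu')$. By \Aone{}(a) and (b),
$|\partial_1\ell(\mu[F(\cdot,x)],y)|\le\Psi(1+\Phi)\le2\Psi\Phi$. Hence, at
each data point,
\[
|g|\le2\Psi\Phi^2,\qquad
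|g-g'|\le2\Psi\Phi^2|w-w'|+\Psi\Phi\,\big|\mu[F(\cdot,x)]-\mu'[F(\cdot,x)]\big|.
\]
It follows that $\|g\|_\pi\le2\Lambda$ and $\|g-g'\|_\pi\le2\Lambda\rho$.
Together with \Aone{}(c), this proves both bounds on $h$. Centering does not
increase the $L^2(\pi)$ norm, so $|S|=\|\xi\|_\pi\le2\Lambda$, and
Lemma~\ref{lem:ay} gives $|S-S'|\le\sqrt2\,\|g-g'\|_\pi\le3\Lambda\rho$.
\end{proof}

\section{Propagation of chaos with explicit constants}

\subsection{Stability of the Picard map}

Fix $T\ge0$. Let $\HH$ be the space of continuous adapted $\R^p$-valued
processes $X$ on $[0,T]$ with $\E\sup_{t\le T}|X_t|^2<\infty$. It is a Banach
space under each of the equivalent norms
\[
\|X\|_{(c)}=\sup_{t\le T}\,e^{-ct}\,\Big\|\sup_{s\le t}|X_s|\Big\|_2,
\qquad c\ge0.
\]
By a \emph{flow} we mean a family of measures of the form $\mu_t=\Law(Y_t)$
with $Y\in\HH$, or $\mu_t=\nu(Y_t^{1:N})$ with $Y^{1:N}\in\HH^N$. For
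$X\in\HH$, a flow $\mu$, $k\ge1$ and $\sigma\ge0$, define
\begin{equation}\label{eq:picard}
I_\sigma^k(X,\mu)_t=\W_0^k+\int_0^t(s+1)^{-\alpha}
\big\{h(X_s,\mu_s)\,\dd s+\sigma S(X_s,\mu_s)\,\dd\B_s^k\big\}.
\end{equation}
The integrands are continuous and adapted by \eqref{eq:dlip} and
\eqref{eq:lip}. By \eqref{eq:growth} and Doob's inequality,
$I_\sigma^k(X,\mu)\in\HH$.

\begin{lemma}\label{lem:stab}
Let $\sigma,\sigma',\delta\ge0$ and $c=128L^2(1+\sigma'^2)$. Suppose that
$X,X'\in\HH$ and the flows $\mu,\mu'$ satisfy
\[
\|X_t-X_t'\|_2+\|d(\mu_t,\mu_t')\|_2\le\delta e^{ct}
\qquad\text{for all }t\le T.
\]
Then
$\|I_\sigma^k(X,\mu)-I_{\sigma'}^k(X',\mu')\|_{(c)}
\le\frac14\big(\delta+|\sigma-\sigma'|\big)$.
\end{lemma}

\begin{proof}
We use Proposition~\ref{prop:reg} and $(s+1)^{-\alpha}\le1$. At time $s$, the
two drifts differ by at most $L\delta e^{cs}$ in $L^2(\mathbb P)$. Since
$\sigma S-\sigma'S'=\sigma'(S-S')+(\sigma-\sigma')S$, the two diffusion
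coefficients differ by at most $L(\sigma'\delta+|\sigma-\sigma'|)e^{cs}$ in
$L^2(\mathbb P)$. Apply Minkowski's inequality to the time integral, and Doob's
inequality and It\^o's isometry to the stochastic integral. This gives
\begin{align*}
\Big\|\sup_{s\le t}\big|I_\sigma^k(X,\mu)_s-I_{\sigma'}^k(X',\mu')_s\big|\Big\|_2
&\le L\delta\int_0^te^{cs}\,\dd s
+2L\big(\sigma'\delta+|\sigma-\sigma'|\big)
\Big(\int_0^te^{2cs}\,\dd s\Big)^{1/2}\\
&\le e^{ct}\left\{\frac{L\delta}{c}
+\frac{\sigma'\delta+|\sigma-\sigma'|}{8(1+\sigma'^2)^{1/2}}\right\}.
\end{align*}
As $L\ge1$, we have $L/c\le1/8$, and the claim follows.
\end{proof}

\subsection{Existence and uniqueness for both equations}

\begin{proposition}\label{prop:exist}
For all $\sigma,\sigma_\star\ge0$, equations \eqref{eq:particles} and
\eqref{eq:limit} have unique continuous adapted solutions on $\R_+$. Their
restrictions to $[0,T]$ lie in $\HH^N$ and $\HH$ respectively, and the
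processes $(\W^{k,\star})_{k\ge1}$ are i.i.d.
\end{proposition}

\begin{proof}
Each component $X$ of a solution lies in $\HH$. Indeed, by \eqref{eq:growth}
and Doob's inequality, $|X_t|\le R+K\int_0^t|X_s|\,\dd s$ on $[0,T]$ for some
$R\in L^2(\mathbb P)$, so $\sup_{t\le T}|X_t|\le Re^{KT}$ by Gr\"onwall's
lemma. The solutions on $[0,T]$ are therefore exactly the fixed points of
\[
X^{1:N}\mapsto\big(I_\sigma^k(X^k,\nu(X^{1:N}))\big)_{k\le N}
\ \text{ on }\HH^N,\qquad
X\mapsto I_{\sigma_\star}^k\big(X,(\Law(X_t))_{t\le T}\big)\ \text{ on }\HH.
\]
Equip $\HH^N$ with the norm $\max_k\|X^k\|_{(c)}$. For either map, apply
Lemma~\ref{lem:stab} with equal noise levels. By \eqref{eq:dlip}, its
hypothesis holds with $\delta$ equal to twice the distance between the two
arguments. Both maps are thus $\frac12$-contractions, and each has a unique
fixed point. By uniqueness, the solutions for different $T$ agree.

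Finally, iterate the second map starting from the constant path $\W_0^k$. The
integrals in \eqref{eq:picard} are limits in probability of Riemann sums. So
each iterate, and hence the limit $\W^{k,\star}$, is almost surely a measurable
function of $(\W_0^k,\B^k)$, the same function for every $k$. These pairs are
i.i.d.
\end{proof}

\subsection{Main estimate and proofs of the theorems}
\label{app:main}

\begin{theorem}\label{thm:main}
For all $\sigma,\sigma_\star,T\ge0$ and $1\le k\le N$, the solutions of
\eqref{eq:particles} and \eqref{eq:limit} satisfy
\[
\E\Big[\sup_{t\le T}|\W_t^{k,N}-\W_t^{k,\star}|^2\Big]
\le e^{256L^2(1+\sigma_\star^2)T}\big\{(\sigma-\sigma_\star)^2+N^{-1}\big\}.
\]
\end{theorem}

\begin{proof}
Let $c=128L^2(1+\sigma_\star^2)$ and
$\Delta=\max_{k\le N}\|\W^{k,N}-\W^{k,\star}\|_{(c)}$. By
Proposition~\ref{prop:exist}, $\Delta$ is finite and the $\W_t^{k,\star}$ are
i.i.d.\ with law $\lambda_t^\star$. The triangle inequality through
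$\nu(\W_t^{1:N,\star})$, with \eqref{eq:dlip} and \eqref{eq:lln}, gives
\[
\|d(\nu_t^N,\lambda_t^\star)\|_2\le\Delta e^{ct}+N^{-1/2}.
\]
Now $\W^{k,N}=I_\sigma^k(\W^{k,N},\nu^N)$ and
$\W^{k,\star}=I_{\sigma_\star}^k(\W^{k,\star},\lambda^\star)$. Lemma~\ref{lem:stab},
with $\sigma'=\sigma_\star$ and $\delta=2\Delta+N^{-1/2}$, therefore yields
\[
\Delta\le\tfrac12\Delta+\tfrac14\big(N^{-1/2}+|\sigma-\sigma_\star|\big).
\]
Hence $\Delta^2\le N^{-1}+(\sigma-\sigma_\star)^2$. The expectation in the
statement is at most $e^{2cT}\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:ode} and~\ref{thm:sde}]
Sum the bound of Theorem~\ref{thm:main} over $k\le m$, with $\sigma$ given by
\eqref{eq:sigma}. Take $\sigma_\star=0$ if $\beta<1$, and $\sigma_\star=\sigma$
if $\beta=1$.
\end{proof}

\section{The Langevin variant}
\label{app:sgld}

The supplement of \cite{ddfs} also treats a modified Stochastic Gradient
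Langevin Dynamics. It adds the term
$(t+1)^{-\alpha}\sqrt{2\eta}\,\dd\tilde\B_t^k$ to both \eqref{eq:particles} and
\eqref{eq:limit}, where $\eta\ge0$ and $(\tilde\B^k)_{k\ge1}$ is a further
independent family of Brownian motions. To cover it, replace $\W_0^k$ in
\eqref{eq:picard} by
\[
\W_0^k+\sqrt{2\eta}\int_0^t(s+1)^{-\alpha}\,\dd\tilde\B_s^k.
\]
This process belongs to $\HH$ and cancels in the difference estimated in
Lemma~\ref{lem:stab}. In Proposition~\ref{prop:exist}, the i.i.d.\ pairs become
the i.i.d.\ triples $(\W_0^k,\B^k,\tilde\B^k)$. The proofs are otherwise
unchanged, so Theorems~\ref{thm:ode}, \ref{thm:sde} and~\ref{thm:main} hold for
every $\eta\ge0$ with the same constants.

\end{document}
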